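\documentclass[10pt,final,conference,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{\LARGE A Short Proof of the Scaling Laws for Wireless Device-to-Device Caching in the Protocol Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the scaling laws of Golrezaei, Dimakis and Molisch for device-to-device caching. In their model, $n$ randomly placed users each store one of $m$ files, where $m\to\infty$ and $m=o(n)$. Users draw requests from a Zipf distribution and communicate over one hop, with a common range, under the protocol model. The best expected number of interference-free links has order $n$, $n\log\log m/\log m$ or $n/m^{(1-\gamma_r)/(2-\gamma_r)}$, according as the Zipf exponent $\gamma_r$ is greater than, equal to or smaller than $1$.

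All three laws follow from two elementary lemmas, with no concentration or correlation inequality and no case analysis on the range. We also recover the result on Zipf caching for $\gamma_r<1$ whenever the equation that defines the caching exponent has a positive solution, and show that the original statement needs this condition.
\end{abstract}

\section{Introduction}

Much of the traffic in a cellular network consists of repeated requests for the same videos. If mobile devices store some of these videos, they can serve one another over short device-to-device (D2D) links. The range of these links, called the \emph{collaboration distance}, must be chosen with care. A short range lets many links share the spectrum, while a long range gives each user more caches to search.

Golrezaei, Dimakis and Molisch \cite{GDM} determined how the optimal distance and the number of simultaneous links scale under Zipf requests (see also \cite{GDMisit,GDMjournal}).\footnote{Theorem numbers and comments on the original statements and proofs refer to the arXiv version \cite{GDM}. We have not examined the proofs in the journal version \cite{GDMjournal}.} Their proofs use Chernoff bounds, the FKG inequality and the Azuma--Hoeffding inequality, and treat up to four ranges of the distance separately. For Zipf exponents below $1$, Ji, Caire and Molisch \cite{JCM} later obtained the finer throughput-outage tradeoff, for users on a grid with a guard zone around each receiver.

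In this paper we derive the three theorems of \cite{GDM} from two observations. For achievability, we expose the requests before the caches of the possible transmitters. We find one user in a small square who wants a popular file, and then a second user in that square who stores this particular file. For the upper bound, we sort links by length. A link that falls well short of the collaboration distance claims a sizeable region of the cell, so there are few such links. Any other link has its transmitter in a thin ring around the receiver, and a thin ring holds few files.

The argument also shows that a distributed policy attains the optimal order in every regime, including exponent $1$, where \cite{GDM} uses central control. One parameter range in Theorem~2 of \cite{GDM} needs a correction, because for some of the stated parameters no positive caching exponent exists. We prove that theorem whenever such an exponent exists, and show that it fails for the other stated parameters.

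Section~\ref{sec:model} describes the model, and Section~\ref{sec:analysis} states the theorems. Section~\ref{sec:discussion} compares the argument with earlier work. The Appendices give complete proofs.

\section{Model and Setup}\label{sec:model}

The model is that of \cite{GDM}. There are $n$ users, placed independently and uniformly in the cell $[0,1]^2$. We use the same letter for a user and its position. All users have the same collaboration distance $r=r(n)$, and we write
\[
\lambda=nr^2 .
\]
We take $0<r\le\sqrt2$, since increasing $r$ beyond the diameter of the cell changes nothing.

The library has $m=m(n)$ files, with $m\to\infty$ and $m=o(n)$.\footnote{Asymptotic notation refers to $n\to\infty$. The exponents $\gamma_r$, $\gamma_c$ and $\epsilon$ are fixed. Implied constants may depend on them and on the constants in a hypothesis $r(n)=\Theta(\cdot)$, which can be any positive numbers.} Each user independently requests file $j$ with probability
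\[
f_j=\frac{j^{-\gamma_r}}{\sum_{i=1}^m i^{-\gamma_r}},\qquad 1\le j\le m,
\]
where $\gamma_r\ge0$. Put $f_j=0$ for $j>m$, and let $F(k)=\sum_{j\le k}f_j$ be the total popularity of the first $k$ files. Comparing sums with integrals gives, uniformly in $1\le k\le m$,
\begin{equation}\label{eq:F}
F(k)=\begin{cases}
\Theta(1), & \gamma_r>1,\\
\Theta\big((k/m)^{1-\gamma_r}\big), & \gamma_r<1,\\
\Theta\big(\log(2k)/\log m\big), & \gamma_r=1.
\end{cases}
\end{equation}

Each user stores one file. A \emph{caching policy} may be random and may depend on the positions of all users, but the requests are independent of the positions and caches. In a \emph{distributed} policy, each user draws its file from a distribution $p_1\ge\dots\ge p_m$, independently of everything else. We use two such policies.
\begin{itemize}
\item \emph{Zipf caching} with exponent $\gamma_c$ has $p_j$ proportional to $j^{-\gamma_c}$. If $\gamma_c>1$, then $p_j=\Theta(j^{-\gamma_c})$ and $1-p_1\ge p_2=\Omega(1)$.
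\item \emph{Uniform caching on $k$ files} has $p_j=1/k$ for $j\le k$. If $k\ge2$, then $1-p_1\ge1/2$.
\end{itemize}

A link $u\to v$ is \emph{potentially active} if $|u-v|<r$ and the file requested by $v$ is stored by $u$ but not by $v$. Thus self-requests create no links. A set of potentially active links is \emph{active} if any two distinct members $u\to v$ and $u'\to v'$ satisfy the protocol condition
\begin{equation}\label{eq:protocol}
|u-v'|\ge r\quad\text{and}\quad |u'-v|\ge r .
\end{equation}
In particular, the links of an active set have distinct receivers. Let $L$ be the largest size of an active set.

\section{Analysis}\label{sec:analysis}

\subsection{Choosing the collaboration distance}

Two lemmas, proved in Appendix~\ref{app:lemmas}, govern all three regimes. Lemma~\ref{lem:upper} says that, for every policy, every $r$ and every integer $k\ge1$,
\[
E[L]\le \frac{24n}{k}+nF(k).
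\]
Lemma~\ref{lem:lower} says that a distributed policy with $1-p_1=\Omega(1)$ achieves $E[L]=\Omega(n/\lambda)$ as soon as $F(q)$ and $p_q$ are both $\Omega(1/\lambda)$ for some $q$. The bounds meet at the value of $k$ for which $F(k)=\Theta(1/k)$, with the distance $r=\Theta(\sqrt{k/n})$.

We begin with high content reuse.

\begin{theorem}\label{thm:1}
Let $\gamma_r>1$.
\begin{itemize}
\item[i)] \textbf{Upper bound:} Every caching policy and every $r(n)$ give $E[L]=O(n)$.
\item[ii)] \textbf{Achievability:} If $r(n)=\Theta(\sqrt{1/n})$, then Zipf caching with any $\gamma_c>1$ gives $E[L]=\Theta(n)$.
\end{itemize}
\end{theorem}

Here the most popular file alone supports a linear number of links. The proof is in Appendix~\ref{app:1}.

With low content reuse, the number of links is smaller by a power of $m$.

\begin{theorem}\label{thm:2}
Let $0\le\gamma_r<1$ and $\eta=\frac{1-\gamma_r}{2-\gamma_r}$.
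\begin{itemize}
\item[i)] \textbf{Upper bound:} Every caching policy and every $r(n)$ give $E[L]=O(n/m^\eta)$.
\item[ii)] \textbf{Achievability:} Let $\epsilon>0$, and let $\gamma_c>0$ solve
\begin{equation}\label{eq:gc}
\frac{(1-\gamma_r)\gamma_c}{1-\gamma_r+\gamma_c}=\eta+\epsilon .
\end{equation}
Such a $\gamma_c$ exists exactly when $\epsilon<\frac{(1-\gamma_r)^2}{2-\gamma_r}$. If $r(n)=\Theta(\sqrt{m^{\eta+\epsilon}/n})$, then Zipf caching with exponent $\gamma_c$ gives $E[L]=\Theta(n/m^{\eta+\epsilon})$.
\item[iii)] \textbf{Achievability without loss:} If $r(n)=\Theta(\sqrt{m^\eta/n})$, then uniform caching on $\lceil m^\eta\rceil$ files gives $E[L]=\Theta(n/m^\eta)$.
\end{itemize}
\end{theorem}

In \cite{GDM}, part ii) is stated for $0<\epsilon<1/6$. Our range contains this interval when $\gamma_r\le1/2$. When $\gamma_r>1/2$, it omits only values of $\epsilon$ for which that statement is false. Appendix~\ref{app:2} proves the theorem and this last assertion.

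\begin{theorem}\label{thm:3}
Let $\gamma_r=1$.
\begin{itemize}
\item[i)] \textbf{Upper bound:} Every caching policy and every $r(n)$ give $E[L]=O\big(\frac{n\log\log m}{\log m}\big)$.
\item[ii)] \textbf{Achievability:} If $r(n)=\Theta\big(\sqrt{\frac{\log m}{n\log\log m}}\big)$, then uniform caching on $\big\lceil\frac{\log m}{\log\log m}\big\rceil$ files gives
\[
E[L]=\Theta\Big(\frac{n\log\log m}{\log m}\Big).
\]
\end{itemize}
\end{theorem}

A base station can carry out any distributed policy, so part ii) implies the existence of the centralized strategy asserted in \cite{GDM}. The proof is in Appendix~\ref{app:3}.

\section{Discussion and Conclusions}\label{sec:discussion}

Bounding the number of simultaneous links by giving them disjoint regions of the plane goes back to Gupta and Kumar \cite{GK}. To our recollection, elongated regions such as the ellipses in Lemma~\ref{lem:upper} come from Agarwal and Kumar \cite{AK} (see also the survey \cite{XK}), and we claim no novelty for them. From \cite{GDM} we take the use of good clusters, the threshold $q$ in the proof of Theorem~\ref{thm:2}, and the fact that $d$ caches satisfy a request with probability at most $F(d)$. Uniform caching on the most popular files is used for coded multicasting in \cite{JTLC} and for multihop networks in \cite{JHJCM}. For $0<\gamma_r<1$, an optimized random policy already attains the exponent $\eta$ without loss in the grid model of \cite{JCM}.

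The first simplification is in achievability. The proof of Theorem~2 in \cite{GDM} discards the files of rank below $q$ and shows that the total popularity of the other files stored in a cluster is concentrated. We use only the files of rank at most $q$. Each of them is present in a cluster with probability bounded away from zero, so one request suffices and no concentration is needed.

The second is the splitting of links by length, which handles every $r$ at once. It also avoids a step that needs care. The upper bound in \cite{GDM} uses $L=O(1/r^2)$. This holds when interference reaches a distance $(1+\Delta)r$ for a fixed $\Delta>0$, as in \cite{JCM}, but it does not follow from \eqref{eq:protocol}. To see this, take any number of distinct unit vectors $e_i$, and place receivers at $v_i=re_i$ and transmitters at $u_i=(r+\ell)e_i$, relative to a common center. Then
\[
|u_i-v_j|^2=\ell^2+r(r+\ell)|e_i-e_j|^2,
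\]
so \eqref{eq:protocol} holds for all pairs once $\ell<r$ is close enough to $r$. Arbitrarily many links can therefore share a disc of radius $2r$. Lemma~\ref{lem:upper} shows that the upper bounds on $E[L]$ stated in \cite{GDM} hold nonetheless.

Finally, the two lemmas use no property of the requests' distribution beyond $f_1\ge f_2\ge\cdots$. They apply unchanged to other popularity distributions.

\appendices

\section{Proof of Theorem 1}\label{app:1}

Receivers are distinct, so $L\le n$. In part ii), each of $\lambda$, $F(1)$, $p_1$ and $1-p_1$ is $\Theta(1)$. Lemma~\ref{lem:lower} with $q=1$ gives $E[L]=\Omega(n)$.

\section{Proof of Theorem 2}\label{app:2}

Write $a=1-\gamma_r$, so that $\eta=a/(1+a)$.

\subsection{Upper bound and uniform caching}

Let $k=\lceil m^\eta\rceil$. Since $a(1-\eta)=\eta$, estimate \eqref{eq:F} gives $F(k)=\Theta(m^{-\eta})=\Theta(1/k)$. Lemma~\ref{lem:upper} now yields part i). In part iii) we have $\lambda=\Theta(k)$ and $p_k=1/k$, so Lemma~\ref{lem:lower} with $q=k$ gives the matching lower bound.

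\subsection{Zipf caching}

Put $\beta=\eta+\epsilon$. On $(0,\infty)$, the function $x\mapsto ax/(a+x)$ increases from $0$ to $a$, and it equals $\eta$ at $x=1$. Hence \eqref{eq:gc} has a positive solution exactly when $\epsilon<a-\eta=a^2/(1+a)$, and then $\gamma_c>1$.

Let $q=\lceil m^{\beta/\gamma_c}\rceil$. By \eqref{eq:gc}, $a(1-\beta/\gamma_c)=\beta$. Thus $q\le m$ and
\[
p_q=\Theta(m^{-\beta}),\qquad F(q)=\Theta(m^{-\beta}).
\]
As $\lambda=\Theta(m^\beta)$, Lemma~\ref{lem:lower} gives $E[L]=\Omega(n/m^\beta)$.

Conversely, a given user has a neighbor within distance $r$ storing file $j$ with probability at most $\pi\lambda p_j$, by the union bound. Applying this to the requests for files $j>q$, we get
\begin{equation}\label{eq:union}
E[L]\le nF(q)+\pi n\lambda\sum_{j>q}f_jp_j .
\end{equation}
Here $f_j\le F(q)/q$ and $\sum_{j>q}p_j=O(q^{1-\gamma_c})$. Therefore
\[
E[L]\le nF(q)\big(1+O(\lambda q^{-\gamma_c})\big)=O(n/m^\beta).
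\]
This completes the proof of the theorem.

\subsection{The omitted values of $\epsilon$}

Suppose that $a^2/(1+a)\le\epsilon<1/6$. Then $a<1/2$, so $\eta<1/3$ and $a\le\beta<1/2$. Equation \eqref{eq:gc} requires $(a-\beta)\gamma_c=a\beta$, so it has either no solution or a negative one. For $\gamma_c<0$, all $p_j$ are $O(1/m)$. With $\lambda=\Theta(m^\beta)$, the union bound \eqref{eq:union}, taken with $q=0$, then gives $E[L]=O(nm^{\beta-1})=o(n/m^\beta)$. So for these $\epsilon$ no solution of \eqref{eq:gc} achieves the order $n/m^{\eta+\epsilon}$.

\section{Proof of Theorem 3}\label{app:3}

Let $k=\lceil\log m/\log\log m\rceil$. By \eqref{eq:F},
\[
F(k)=\Theta\Big(\frac{\log\log m}{\log m}\Big)=\Theta(1/k).
\]
Lemma~\ref{lem:upper} gives $E[L]=O(n/k)$. In part ii) we have $\lambda=\Theta(k)$ and $p_k=1/k$, so Lemma~\ref{lem:lower} with $q=k$ gives $E[L]=\Omega(n/k)$.

\section{Two preliminary lemmas}\label{app:lemmas}

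\begin{lemma}\label{lem:upper}
For every caching policy, every $r$ and every integer $k\ge1$,
\[
E[L]\le\frac{24n}{k}+nF(k).
\]
\end{lemma}

\begin{IEEEproof}
Fix a largest active set. Call a link of length $\ell$ \emph{short} if $\pi(r^2-\ell^2)>k/n$, and \emph{long} otherwise.

\emph{Short links.} To a short link $u\to v$ assign the ellipse
\[
\{z:\ |z-u|+|z-v|<r\}.
\]
Its semi-axes are $r/2$ and $\sqrt{r^2-\ell^2}/2$, so its area is at least $\pi(r^2-\ell^2)/4>k/(4n)$. These ellipses are disjoint. Indeed, a point $z$ in the ellipses of both $u\to v$ and $u'\to v'$ would give
\begin{align*}
|u-v'|+|u'-v|&\le|u-z|+|z-v'|\\
&\quad+|u'-z|+|z-v|<2r,
\end{align*}
contrary to \eqref{eq:protocol}. Their centers lie in the cell, so they all lie in a square of area $(1+r)^2<6$. Hence there are at most $24n/k$ short links.

\emph{Long links.} The transmitter of a long link to $v$ lies in
\[
R_v=\{z:\ 0<\pi(r^2-|z-v|^2)\le k/n\},
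\]
which is a ring or disc of area at most $k/n$. The number $D_v$ of users other than $v$ in $R_v$ thus has $E[D_v]\le k$. These users store at most $D_v$ files. So, given all positions and caches, $v$ requests one of their files with probability at most $F(D_v)$. Because $f_j$ is nonincreasing, $F(d)\le F(k)+(d-k)f_k$ for every integer $d\ge0$, and therefore $E[F(D_v)]\le F(k)$. Each user receives at most one link, so the expected number of long links is at most $nF(k)$.
\end{IEEEproof}

\begin{lemma}\label{lem:lower}
For $n\ge2$, every distributed policy and every $1\le q\le m$,
\[
E[L]\ge\frac{n}{9\lambda}\Big(1-e^{-\lambda(1-p_1)F(q)/12}\Big)\Big(1-e^{-\lambda p_q/12}\Big).
\]
In particular, if $1-p_1$, $\lambda F(q)$ and $\lambda p_q$ are all $\Omega(1)$, then $E[L]=\Omega(n/\lambda)$.
\end{lemma}

\begin{IEEEproof}
The \emph{clusters} are the axis-parallel squares of side $r/2$ that lie in the cell and have their lower left corner in $2r\mathbb{Z}^2$. They form a $t\times t$ array with $t\ge1$ and $2rt+r/2>1$. Hence $3rt>1$, and there are at least $1/(9r^2)=n/(9\lambda)$ clusters. Call a cluster \emph{good} if it contains both ends of a potentially active link. Distinct clusters are more than $r$ apart, so one link from each good cluster gives an active set. It remains to bound the probability that a fixed cluster is good.

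Split the users by index into two groups, each of size at least $n/3$. Call a user of the first group a \emph{candidate} if it lies in the cluster and requests a file $j\le q$ that it does not store. These events are independent, and each has probability
\[
\frac{r^2}{4}\sum_{j\le q}f_j(1-p_j)\ge\frac{r^2}{4}(1-p_1)F(q).
\]
By $1-x\le e^{-x}$, a candidate exists with probability at least $1-e^{-\lambda(1-p_1)F(q)/12}$.

Condition on the positions, caches and requests of the first group. Suppose there is a candidate, let $v$ be the one of least index, and let $j\le q$ be its request. Each user of the second group independently lies in the cluster and stores $j$ with probability $r^2p_j/4\ge r^2p_q/4$. So some user $u$ does so with probability at least $1-e^{-\lambda p_q/12}$. The cluster has diameter less than $r$, so $u\to v$ is then potentially active and the cluster is good. Multiplying the two probabilities and summing over the clusters proves the lemma.
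\end{IEEEproof}

\end{document}
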